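\documentclass[runningheads]{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{fullpage}

\begin{document}

\title{A Fully Distributed Alternating Algorithm for Linear Arrow-Debreu Markets with a Utility-Independent Geometric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chen, Lu and Lu proposed to reach a linear Arrow-Debreu market equilibrium by alternating between updates of the payments and of the agents' inverse bang per buck. Their payment step is a centralized projection, and their error bound after $t$ iterations is $O(t^{-1/5})$.
We give an alternating algorithm in which both steps are distributed and the error bound is halved every $O(NM)$ iterations, whatever the values of the utilities. Here $N$ counts the agents and goods, and $M$ counts the nonzero utility and endowment entries. An iteration takes $O(N)$ synchronous rounds of messages between trading partners, who store a constant number of reals per trading relation.
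If the participants know $N$, $M$ and a bound $W$ on the range of the data, then after $O(N^2M\log(N\log(MW)/\delta))$ rounds every price is within a factor $e^{\delta}$ of its value in an exact equilibrium.
The result holds for all markets that have additively separable gross-substitutes utilities and an equilibrium with positive prices. This covers linear utilities, Cobb-Douglas utilities, and CES utilities with exponents between $0$ and $1$.
\end{abstract}

\section{Introduction}
Prices allow a market to redistribute goods among people who know little about one another. The \emph{exchange market} of Walras and of Arrow and Debreu \cite{arrow} is the basic model of this process. Agents sell the goods they own and use the proceeds to buy goods they like. Prices and an allocation form a \emph{market equilibrium} when they meet two requirements:
\begin{itemize}
\item \emph{Buyer Optimality}: each agent receives a best bundle among those she can afford.
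\item \emph{Market Clearance}: each good is exactly sold out.
\end{itemize}
Since no participant sees the whole market, one would like to know how quickly an equilibrium can be reached by local adjustments.

A market has a set $A$ of agents and a set $G$ of divisible goods. Agent $i$ owns an amount $w_{ij}\geq 0$ of good $j$, where $\sum_i w_{ij}=1$, and has a utility function $U_i$. The market is \emph{linear} if $U_i(\mathbf{x}_i)=\sum_j u_{ij}x_{ij}$. It is \emph{bijective} if there are $n$ agents and $n$ goods and agent $i$ is the sole owner of good $i$. Linear markets reduce to bijective ones \cite{jain}. For a linear bijective market with $E=\{ij:u_{ij}>0\}$, Devanur, Garg and V\'egh \cite{dgv} gave the convex program
\begin{equation}\label{eq:cp}
\begin{aligned}
\min\quad &\Phi(\mathbf{b},\boldsymbol{\beta})=\sum_j p_j\log\frac{p_j}{\beta_j}-\sum_{ij\in E}b_{ij}\log u_{ij}\\
\text{s.t.}\quad &\sum_i b_{ij}=p_j=\sum_k b_{jk},\quad p_j\geq 1\quad\forall j,\\
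&u_{ij}\beta_i\leq p_j\quad\forall ij\in E,\qquad \mathbf{b},\boldsymbol{\beta}\geq 0.
\end{aligned}
\end{equation}
The variable $b_{ij}$, for $ij\in E$, is the money that agent $i$ spends on good $j$, and $\beta_i$ is her inverse bang per buck. If an equilibrium exists, the optimal value is $0$ and the optimal solutions are equilibria.

\subsubsection{Alternating with Projected Gradient Steps.}
Chen, Lu and Lu \cite{cll} alternate two updates on (\ref{eq:cp}). The first is a projected gradient step in $\mathbf{b}$ with $\boldsymbol{\beta}$ fixed. The second sets $\beta_i=\min_j p_j/u_{ij}$. Their main theorem bounds $\Phi$ after $t$ iterations by $O(1/(\eta^2t))$ for a learning rate $\eta=O(t^{-2/5})$, which is $O(t^{-1/5})$ at best. They ask for a better rate and for a distributed update of $\mathbf{b}$.

Their bound is derived under the proviso that $\mathbf{b}$ is still far from optimal for the current $\boldsymbol{\beta}$. This proviso cannot be dropped: Appendix~\ref{app:stall} gives a market with three agents in which the iteration stays forever at a point with $\Phi=\log 2$. An improvement therefore has to change the updates themselves.

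\subsection{Our Results: Geometric Convergence by Local Updates}
Let $N=|A|+|G|$. Let $M$ be the number of pairs $(i,j)$ such that agent $i$ desires good $j$, plus the number of pairs with $w_{ij}>0$. For now, suppose that the market is linear, that it has an equilibrium with positive prices, and that all nonzero $u_{ij}$ and $w_{ij}$ lie in $[1/W,W]$. Our algorithm alternates between
\begin{enumerate}
\item a clearing step, which updates the payments and takes the place of the projection, and
\item a step in which each agent and each good decides separately whether to multiply its own $\beta_i$ or $p_j$ by the current step factor.
\end{enumerate}
After every $T=21NM$ iterations, the output is refreshed and the step factor is reduced. Put
\[
\epsilon_t=2^{-\lfloor t/T\rfloor}\log(MW).
\]
We prove the following for all $t\geq T$.
\begin{itemize}
\item The output prices satisfy $\mathbf{p}\leq\mathbf{p}^*\leq e^{7N\epsilon_t}\mathbf{p}$ for a fixed exact equilibrium price vector $\mathbf{p}^*$ (Theorem~\ref{thm:rate}). The guarantee is relative for each good, however cheap, and the equilibrium need not be unique.
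\item In a bijective market, the output gives an exactly feasible point of (\ref{eq:cp}) whose objective value is at most $4\epsilon_t$ times the sum of its prices (Theorem~\ref{thm:linear}). That sum is bounded, so $\Phi$ tends to $0$ geometrically.
\end{itemize}
Theorem~\ref{thm:rate} holds with the same constants for all additively separable gross-substitutes utilities. Section~\ref{sec:prelim} defines this class, and the parameter $W$ for it.

An iteration takes at most $N+4$ synchronous rounds, in which an agent communicates only with the goods she desires or owns. Participants need no identifiers and store a constant number of reals per trading relation. Their only common knowledge is $N$, $M$ and $W$. As in \cite{cll}, arithmetic is exact. To our knowledge, this is the first distributed dynamics for linear exchange markets with a proven geometric rate that is polynomial in the size of the market and independent of the utilities. The range $W$ affects the number of rounds only through $\log\log(MW)$.

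The proof has two main parts.
\begin{itemize}
\item While the step factor is fixed, each $\beta_i$ and $p_j$ is raised only $O(N)$ times. This follows from a comparison with the previous output, and it needs the payments in that output to balance \emph{exactly}.
\item Exact balance can be restored quickly by local updates. If participants paid only from cash in hand, a tiny surplus could travel around a cycle of large debts arbitrarily many times. We let each participant offer to settle one whole debt and then reduce the offer to what the incoming offers can fund. The offers become consistent within $N$ rounds, regardless of the amounts.
\end{itemize}

The same analysis gives a sequential algorithm that finds prices within a factor $e^\delta$ of an equilibrium with $O(NM\log N\cdot\log(N\log(MW)/\delta))$ arithmetic operations and inversions of marginal utilities (Theorem~\ref{thm:seq}).

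We do not claim that $O(N^2M)$ rounds per halving is optimal. Appendix~\ref{app:lower} shows only that $\Omega(N)$ rounds are needed to reach constant accuracy. A participant with enough memory could also collect the whole market in fewer rounds and solve it alone, but this is the centralized computation that we wish to avoid.

\subsection{Related Work}
\subsubsection{Dynamics for market equilibria.}
In linear Fisher markets, where budgets are fixed, proportional response is mirror descent and converges at rate $O(1/t)$ \cite{birnbaum}. In the same markets, projected gradient descent converges geometrically with constants that depend on the utilities \cite{gao}, and t\^atonnement converges geometrically to an approximate equilibrium \cite{nan}.
For exchange markets, Br\^anzei, Devanur and Rabani \cite{branzei} proved that a lazy form of proportional response converges, and Cheung, Cole and Tao \cite{cct} treated gross-substitutes utilities. These two convergence results are asymptotic. The discrete t\^atonnement of \cite{cmv} is a polynomial-time approximation scheme that requires some coordination among goods. For CES exchange markets with positive taste coefficients, a multiplicative t\^atonnement converges geometrically under a contraction condition on the tastes, the endowments and the elasticity \cite{hilbert}.

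\subsubsection{Auctions and centralized computation.}
The closest distributed methods are the ascending auctions of Garg and Kapoor \cite{gk} for linear utilities and of Garg, Kapoor and Vazirani \cite{gkv} for separable gross substitutes. Garg, Husi\'c and V\'egh \cite{ghv} extended them to all gross-substitutes demands, a larger class than ours. The bounds for these auctions are polynomial in $1/\epsilon$; the one in \cite{ghv} is proportional to $\epsilon^{-2}\log(p_{\max}/p_{\min})$. For the Fisher model, Garg and Kapoor \cite{rollback} combined auctions with scaling.
For exchange markets, a running time polynomial in $\log(1/\epsilon)$ is achieved by centralized methods. These include the ellipsoid method \cite{jain}, Ye's interior-point method with $O(n^4\log(1/\epsilon))$ operations \cite{ye}, and an ascending-price algorithm that queries aggregate demand \cite{bgh}. Exact linear equilibria can be computed combinatorially \cite{dm} and in strongly polynomial time \cite{gv}.

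\subsubsection{Connection to cost scaling and financial clearing.}
Our phases follow the successive approximation method of Goldberg and Tarjan \cite{gt} for minimum-cost circulations; see also the $\epsilon$-relaxation method for convex costs \cite{bpt}. We borrow from it the relaxed optimality conditions, the idea of bounding label increases by comparison with the previous phase, and the use of dynamic trees. Flows in a market depend on price levels as well as price ratios, so the comparison takes a different form here.
Reducing promised payments until they can be funded is how Eisenberg and Noe \cite{en} clear a financial network. Bertschinger, Hoefer and Schmand \cite{bhs} clear ranked debts by paying along cycles of top-ranked edges. Our first step can be seen as a local way of performing such an operation.

\section{Preliminaries}\label{sec:prelim}
All logarithms are natural. Every agent $i$ owns a positive amount of some good and desires a nonempty set $G_i$ of goods. Her utility is
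\[
U_i(\mathbf{x}_i)=\sum_{j\in G_i}F_{ij}(x_{ij}),
\]
where $F_{ij}$ is differentiable on $(0,\infty)$ and is extended to $0$ by its limit, which may be $-\infty$. The utilities are \emph{separable gross substitutes} (cf.\ \cite{gkv}) if every marginal utility $g=F'_{ij}$ satisfies
\begin{equation}\label{eq:gs}
g(x)>0,\qquad g(x)\text{ is nonincreasing},\qquad xg(x)\text{ is nondecreasing}.
\end{equation}
We assume this throughout and put $g(0)=\lim_{x\downarrow0}g(x)\in(0,\infty]$. By (\ref{eq:gs}),
\begin{equation}\label{eq:lip}
g(x)/\lambda\leq g(\lambda x)\leq g(x)\qquad(\lambda\geq1,\ x\geq 0).
\end{equation}
In particular, $g:[0,\infty)\to(0,\infty]$ is continuous.

The main example is $F'_{ij}(x)=u_{ij}x^{\rho_i-1}$ with $0\leq\rho_i\leq1$. It gives linear preferences for $\rho_i=1$, Cobb-Douglas preferences for $\rho_i=0$, and Constant Elasticity of Substitution (CES) preferences in between.

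An \emph{equilibrium} consists of prices $\mathbf{p}>0$ and bundles $\mathbf{x}_i\geq0$ such that $\sum_ix_{ij}=1$ for all $j$, and each $\mathbf{x}_i$ maximizes $U_i$ subject to $\mathbf{p}\cdot\mathbf{x}_i\leq\mathbf{p}\cdot\mathbf{w}_i$.

\subsection{Money Network for Exchange Markets}
The \emph{money network} is a directed bipartite graph whose $N$ nodes are the agents and the goods. It has two kinds of arcs, each equipped with a function $g_e$ that satisfies (\ref{eq:gs}).
\begin{itemize}
\item For $j\in G_i$, there is a \emph{bid arc} $e=(i,j)$ with $g_e=F'_{ij}$.
\item For $w_{ij}>0$, there is an \emph{income arc} $e=(j,i)$ with $g_e(x)=w_{ij}/x$.
\end{itemize}
There are $M$ arcs, and $M\geq N\geq 2$ because an arc leaves every node. Let $W\geq1$ be such that $1/W\leq g_e(1)\leq W$ for all arcs, and $g_e(0)\leq W$ whenever $g_e(0)$ is finite. In the main example, this says that the nonzero $u_{ij}$ and $w_{ij}$ lie in $[1/W,W]$.

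A \emph{state} $(\mathbf{f},\boldsymbol{\pi})$ assigns a finite flow $f_e\geq0$ to each arc and a label $\pi_v>0$ to each node. We write $b_{ij}$ for the flow on the bid arc $(i,j)$, with $b_{ij}=0$ if there is no such arc. We write $\beta_i$ for the label of agent $i$ and $p_j$ for the label of good $j$. The \emph{surplus} $s_v$ of a node is its inflow minus its outflow, so $\sum_vs_v=0$. The flow is a \emph{circulation} if every surplus is zero.

Define
\[
R_e(f,a,c)=\frac{a}{c}\,g_e\Big(\frac{f}{c}\Big).
\]
The \emph{ratio} of an arc $e=(v,v')$ in a state is $R_e(f_e,\pi_v,\pi_{v'})$. On a bid arc, this is $\beta_i$ times the marginal bang per buck. On an income arc, it is $w_{ij}p_j/f_e$. The function $R_e$ is continuous with values in $(0,\infty]$, and (\ref{eq:lip}) gives the following properties.
\begin{description}
\item[(R1)] $R_e(\lambda f,\lambda a,\lambda c)=R_e(f,a,c)$ for $\lambda>0$.
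\item[(R2)] $R_e$ is nonincreasing in $f$ and proportional to $a$.
\item[(R3)] $R_e(f,a,c)/\lambda\leq R_e(f,a,\lambda c)\leq R_e(f,a,c)$ for $\lambda\geq1$.
\end{description}
For $\alpha\geq1$, a state is \emph{$\alpha$-tight} if every arc has ratio at most $\alpha$, and every arc with positive flow has ratio at least $1/\alpha$.

\begin{lemma}\label{lem:meaning}
Let $(\mathbf{f},\boldsymbol{\pi})$ be an $\alpha$-tight state in which $\mathbf{f}$ is a circulation, and put $x_{ij}=b_{ij}/p_j$. Then:
\begin{enumerate}
\item[(i)] $\sum_ix_{ij}\in[1/\alpha,\alpha]$ for each good $j$;
\item[(ii)] $(\mathbf{p}\cdot\mathbf{x}_i)/(\mathbf{p}\cdot\mathbf{w}_i)\in[1/\alpha,\alpha]$ for each agent $i$;
\item[(iii)] for each agent $i$, there are prices $\mathbf{q}$ with $\mathbf{p}/\alpha\leq\mathbf{q}\leq\alpha\mathbf{p}$ such that $\mathbf{x}_i$ maximizes $U_i$ among the bundles $\mathbf{x}'$ with $\mathbf{q}\cdot\mathbf{x}'\leq\mathbf{q}\cdot\mathbf{x}_i$.
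\end{enumerate}
In particular, $(\mathbf{p},\mathbf{x})$ is an equilibrium if $\alpha=1$.
\end{lemma}
\begin{proof}
By tightness, the flow on each income arc $(j,i)$ is positive and lies within a factor $\alpha$ of $w_{ij}p_j$. Flow conservation at good $j$ then gives (i), and conservation at agent $i$ gives (ii).

For (iii), let $q_j=\beta_iF'_{ij}(x_{ij})$ if $x_{ij}>0$, and $q_j=\alpha p_j$ otherwise. Tightness shows that $\mathbf{q}$ is in the stated range and that $\beta_iF'_{ij}(x_{ij})\leq q_j$ for all $j\in G_i$. By concavity, every bundle $\mathbf{x}'\geq0$ satisfies
\[
U_i(\mathbf{x}')-U_i(\mathbf{x}_i)\leq\sum_{j\in G_i}F'_{ij}(x_{ij})(x'_j-x_{ij})\leq\frac{\mathbf{q}\cdot\mathbf{x}'-\mathbf{q}\cdot\mathbf{x}_i}{\beta_i}.
\]
\qed
\end{proof}

The next proposition, proved in Appendix~\ref{app:start}, starts our induction. The circulation it provides is used only in the analysis.

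\begin{proposition}\label{pro:start}
If the market has an equilibrium, then some circulation forms an $MW$-tight state with the labels $\boldsymbol{\pi}\equiv1$.
\end{proposition}

\section{Alternating Algorithm}\label{sec:algo}
Given the labels, the \emph{target} of an arc $e=(v,v')$ is
\[
\ell_e=\inf\{f\geq0:R_e(f,\pi_v,\pi_{v'})\leq1\}\in[0,\infty].
\]
On an income arc, $\ell_e=w_{ij}p_j$. On a bid arc, the agent finds $\ell_e$ by inverting her marginal utility for one good. In the main example with $\rho_i<1$, she gets $\ell_e=p_j(u_{ij}\beta_i/p_j)^{1/(1-\rho_i)}$. With linear utilities, she gets $\ell_e=\infty$ if $u_{ij}\beta_i>p_j$ and $\ell_e=0$ otherwise. By continuity and (R2),
\begin{equation}\label{eq:target}
f\geq\ell_e\ \Longrightarrow\ R_e(f,\pi_v,\pi_{v'})\leq1,
\qquad
0<f\leq\ell_e\ \Longrightarrow\ R_e(f,\pi_v,\pi_{v'})\geq1.
\end{equation}

If $f_e<\ell_e$, the tail of $e$ has a \emph{debt} of $\ell_e-f_e$ to the head, which it pays by increasing $f_e$. If $f_e>\ell_e$, the head has a debt of $f_e-\ell_e$ to the tail, which it pays by decreasing $f_e$. In both cases, paying an amount $z$ moves $z$ units of surplus from the debtor to the creditor. Each arc has at most one debtor. The debts of a good are always finite, since they are either incomes due to owners or refunds of bids.

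\begin{algorithm}[ht]
\caption{Distributed alternating algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set every label to $1$, and let $\alpha_k=(MW)^{2^{-k}}$ for $k\geq0$.
\FOR{phase $k=1,2,\dots$}
\STATE \textbf{Reset.} Divide every $\beta_i$ by $\alpha_k^2$. Then set $f_e\leftarrow\ell_e$ on every arc.
\FOR{$T=21NM$ iterations}
\STATE \textbf{Step (1).} A node is \emph{active} if it has a debt and a nonnegative surplus. Each active node $v$ selects any one of its debts, of amount $d_v$ to creditor $c(v)$, and sets its offer $z_v\leftarrow d_v$.
\STATE Repeat $N$ times, simultaneously at all active nodes $v$:
\[
z_v\leftarrow\min\Big\{d_v,\ s_v+\sum_{v'\text{ active}:\ c(v')=v}z_{v'}\Big\}.
\]
\STATE Each active node $v$ pays $z_v$ towards its selected debt.
\STATE \textbf{Step (2).} Each node that now has a positive surplus and no debt multiplies its label by $\alpha_k$.
\ENDFOR
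\STATE Record the current state as the output.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} communicates only along the arcs of the money network, in either direction. An iteration uses $N$ rounds for the offers and one for the payments. It then uses one round for the goods to announce their prices and one for the agents to announce their targets. A reset adds one more round. A node stores its label, its surplus, its offer, the step factor, a few counters, and a constant number of values per incident arc.

\subsection{Convergence}
We first analyze one phase. Write $\alpha=\alpha_k>1$, and let $\boldsymbol{\pi}^0$ be the labels before the reset. Until the end of Lemma~\ref{lem:phase}, we assume that
\begin{equation}\label{eq:hyp}
\text{there is a circulation $\mathbf{f}^0$ such that $(\mathbf{f}^0,\boldsymbol{\pi}^0)$ is $\alpha^2$-tight.}
\end{equation}
Once the $\beta_i$ have been divided by $\alpha^2$, every bid arc has ratio at most $1$ at the flow $f^0_e$. Its target is therefore finite, and the reset is well defined.

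We consider two kinds of \emph{moves} after the reset.
\begin{itemize}
\item A \emph{payment} moves some flows towards their targets by finite amounts, without passing the targets, in such a way that no nonnegative surplus becomes negative. It \emph{settles} an arc if $f_e\neq\ell_e$ before the move and $f_e=\ell_e$ after it.
\item A \emph{raise} multiplies by $\alpha$ the labels of some nodes, each of which has a positive surplus and no debt.
\end{itemize}
A payment creates no new debt, and a raise changes no surplus. Step~(2) is a raise. The following lemma, proved in Section~\ref{sec:clear}, describes Step~(1).

\begin{lemma}\label{lem:clear}
Step~(1) is a payment. If an active node has a positive surplus after Step~(1), then its selected arc has been settled.
\end{lemma}

\begin{lemma}\label{lem:tight}
After the reset and any sequence of moves, the state is $\alpha$-tight.
\end{lemma}
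\begin{proof}
The state is $1$-tight after the reset, by (\ref{eq:target}).

If a payment increases $f_e$, the ratio does not increase, and it ends at a value of at least $1$ by (\ref{eq:target}). If a payment decreases $f_e$, then $f_e$ was positive, so the ratio was at least $1/\alpha$. The ratio does not decrease, and it ends at a value of at most $1$.

Now consider a raise. If only the tail of $e$ is raised, then $f_e\geq\ell_e$. The ratio was thus at most $1$, and it is multiplied by $\alpha$. If only the head is raised, then $f_e\leq\ell_e$. Either $f_e=0$ or the ratio was at least $1$, and by (R3) the ratio is multiplied by a factor in $[1/\alpha,1]$. If both ends are raised, then $f_e=\ell_e$. The ratio was at most $1$, with equality if $f_e>0$, and it is multiplied by a factor in $[1,\alpha]$. Tightness is preserved in each case.
\qed
\end{proof}

Define the \emph{level} $h_v$ of a node by $\pi_v=\alpha^{h_v}\pi^0_v$. After the reset, agents have level $-2$ and goods have level $0$. Raising a node adds $1$ to its level. The next lemma is proved in Section~\ref{sec:level}.

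\begin{lemma}\label{lem:level}
After the reset and any sequence of moves, every node with a positive surplus has level at most $7(N-1)$.
\end{lemma}

It follows that no level ever exceeds $7N-6$, so each node is raised at most $7N-4$ times. All arcs have $f_e=\ell_e$ after the reset, and this equality can be destroyed only by raising an end of $e$. Hence, in any sequence of moves,
\begin{equation}\label{eq:counts}
\text{each node is raised at most $7N-4$ times, and each arc is settled at most $14N$ times.}
\end{equation}

\begin{lemma}\label{lem:phase}
The phase ends in an $\alpha$-tight state whose flow is a circulation. In this state $-2\leq h_v\leq7N$ for every node, and $h_j\geq0$ for every good.
\end{lemma}
\begin{proof}
It remains only to show that the final flow is a circulation. Consider an iteration after which the flow is not a circulation. Some node $v$ then has a positive surplus after Step~(1), and there are three cases.
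\begin{itemize}
\item Node $v$ was active. Then an arc was settled, by Lemma~\ref{lem:clear}.
\item Node $v$ had a negative surplus before the step. This case occurs at most once for each node, since its surplus stays nonnegative from now on.
\item Node $v$ had no debt before the step. Then it still has none, and it is raised in Step~(2).
\end{itemize}
By (\ref{eq:counts}) and $N\leq M$, there are at most $14NM+N+N(7N-4)<21NM$ such iterations. Some iteration of the phase therefore ends with a circulation. From then on, all surpluses remain nonnegative and sum to zero, so the flow remains a circulation.
\qed
\end{proof}

We can now prove the main theorem. The \emph{output after $t$ iterations} is the state recorded at the end of phase $\lfloor t/T\rfloor$.

\begin{theorem}\label{thm:rate}
Consider an exchange market with separable gross-substitutes utilities that has an equilibrium with positive prices. Let $T=21NM$ and $\epsilon_t=2^{-\lfloor t/T\rfloor}\log(MW)$. There is an equilibrium price vector $\mathbf{p}^*$ such that, for every $t\geq T$, the output of Algorithm~\ref{alg:main} after $t$ iterations satisfies
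\[
p_j\leq p_j^*\leq e^{7N\epsilon_t}p_j\qquad\text{for every good }j.
\]
The output is an $e^{\epsilon_t}$-tight state whose flow is a circulation, so it satisfies (i)--(iii) of Lemma~\ref{lem:meaning} with $\alpha=e^{\epsilon_t}$.

In particular, for $0<\delta<1$, all prices are within a factor $e^\delta$ of $\mathbf{p}^*$ after $O(NM\log(N\log(MW)/\delta))$ iterations, each of at most $N+4$ rounds.
\end{theorem}
\begin{proof}
We have $\alpha_k^2=\alpha_{k-1}$. Assumption (\ref{eq:hyp}) thus holds in the first phase by Proposition~\ref{pro:start}, and in each later phase by Lemma~\ref{lem:phase} applied to the preceding one. So the state $(\mathbf{f}^{(k)},\boldsymbol{\pi}^{(k)})$ recorded in phase $k$ is $\alpha_k$-tight, and $\mathbf{f}^{(k)}$ is a circulation. For $k=\lfloor t/T\rfloor$, we have $\alpha_k=e^{\epsilon_t}$.

By Lemma~\ref{lem:phase}, phase $l$ changes the logarithm of each label by at most $7N\log\alpha_l$ and lowers no price. Also $\sum_{l>k}\log\alpha_l=\log\alpha_k$. The labels therefore converge to a positive finite vector $\boldsymbol{\pi}^*$, whose prices satisfy
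\[
\mathbf{p}^{(k)}\leq\mathbf{p}^*\leq\alpha_k^{7N}\mathbf{p}^{(k)}.
\]

It remains to show that $\mathbf{p}^*$ is an equilibrium price vector. The recorded flows on income arcs are bounded, by tightness. By conservation at the agents, so are those on bid arcs. A subsequence of $(\mathbf{f}^{(k)})$ thus converges to a circulation $\mathbf{f}^*$. By continuity of $R_e$, every ratio in $(\mathbf{f}^*,\boldsymbol{\pi}^*)$ is at most $1$. If $f_e^*>0$, then $f_e^{(k)}>0$ for all large $k$ in the subsequence, so the limiting ratio is also at least $1$. Hence $(\mathbf{f}^*,\boldsymbol{\pi}^*)$ is $1$-tight, and Lemma~\ref{lem:meaning} applies.
\qed
\end{proof}

We next return to the setting and the error measure of \cite{cll}. In a linear bijective market, $N=2n$ and $M=n+|E|$, so $T\leq84n|E|$. From the output after $t$ iterations, the participants compute locally
\[
\hat b_{ij}=e^{\epsilon_t}b_{ij},\qquad
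\hat p_j=\sum_i\hat b_{ij},\qquad
\hat\beta_i=\min_{j\in G_i}\frac{\hat p_j}{u_{ij}}.
\]
Let $\mathbf{y}_t=(\hat{\mathbf{b}},\hat{\boldsymbol{\beta}})$.

\begin{theorem}\label{thm:linear}
Consider a linear bijective market that has an equilibrium with positive prices. For every $t\geq T$, the point $\mathbf{y}_t$ is feasible for (\ref{eq:cp}), and
\[
0\leq\Phi(\mathbf{y}_t)\leq4\epsilon_t\sum_j\hat p_j,
\qquad\text{where}\qquad \sum_j\hat p_j\leq n(MW)^{14n+1}.
\]
At prices $\hat{\mathbf{p}}$, the allocation $\hat b_{ij}/\hat p_j$ clears every good and exhausts every budget exactly. It gives each agent at least a fraction $e^{-4\epsilon_t}$ of her optimal utility at those prices.
\end{theorem}
\begin{proof}
Let $\alpha=e^{\epsilon_t}$. The only arc leaving good $j$ is also the only arc entering agent $j$. Its flow equals both $\sum_ib_{ij}$ and $\sum_kb_{jk}$, and it lies within a factor $\alpha$ of $p_j$. Prices start at $1$ and never fall, so
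\[
\sum_k\hat b_{jk}=\hat p_j,\qquad 1\leq p_j\leq\hat p_j\leq\alpha^2p_j.
\]
This gives feasibility, clearance and budget exhaustion.

By tightness, $\hat p_j/u_{ij}\geq p_j/u_{ij}\geq\beta_i/\alpha$ for all $j\in G_i$, so $\hat\beta_i\geq\beta_i/\alpha$. If $b_{ij}>0$, tightness also gives
\[
\hat\beta_i\leq\frac{\hat p_j}{u_{ij}}\leq\alpha^2\frac{p_j}{u_{ij}}\leq\alpha^3\beta_i\leq\alpha^4\hat\beta_i.
\]
Agent $i$ therefore obtains utility at least $\alpha^{-4}\hat p_i/\hat\beta_i$, while her optimum is $\hat p_i/\hat\beta_i$. The equality constraints of (\ref{eq:cp}) let us write
\[
\Phi(\mathbf{y}_t)=\sum_{ij\in E}\hat b_{ij}\log\frac{\hat p_j}{u_{ij}\hat\beta_i},
\]
and each logarithm with $\hat b_{ij}>0$ lies in $[0,4\epsilon_t]$. Finally, $\alpha^2\leq MW$, and Lemma~\ref{lem:phase} gives $p_j\leq\prod_{l\geq1}\alpha_l^{7N}=(MW)^{14n}$.
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clear}}\label{sec:clear}
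Let $z_v^\tau$ be the offer of an active node $v$ after $\tau$ updates, and continue the updates beyond $\tau=N$ for the sake of the argument. The update map is monotone, and $z_v^1\leq d_v=z_v^0$. The offers are therefore nonincreasing in $\tau$. They are nonnegative because active nodes have nonnegative surpluses. The offers of goods are always finite, and agents receive offers only from goods. Hence all offers are finite for $\tau\geq1$.

We claim that $\mathbf{z}^N$ is a fixed point of the update. Draw a pointer from each active node $v$ to $c(v)$. Since at most one pointer leaves a node, the pointer cycles are disjoint and no pointer leaves a cycle. Let $a$ be the number of active nodes that lie on no cycle.

Consider first such a node $v$. If the longest pointer path ending at $v$ has $q$ nodes, then induction on $q$ shows that $z_v^\tau$ is constant for $\tau\geq q$. That path avoids all cycles, so $q\leq a$.

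Now consider a cycle of length $L$. For $\tau\geq a$, a node $v$ on it with predecessor $v^-$ is updated by
\[
z_v^{\tau+1}=\min\{d_v,\ \sigma_v+z_{v^-}^\tau\}.
\]
Here $\sigma_v\geq0$ is the surplus of $v$ plus the constant offers it receives from outside the cycle. Composing these maps once around the cycle gives
\[
z_v^{\tau+L}=\min\{C_v,\ \sigma+z_v^\tau\}\qquad(\tau\geq a),
\]
where $\sigma\geq0$ is the sum of the $\sigma_v$ over the cycle and $C_v$ does not depend on $\tau$. Taking $\tau=a$ shows that $z_v^{a+L}\leq C_v$. Taking $\tau=a+L$ then shows that $z_v^{a+2L}\geq z_v^{a+L}$. Since offers do not increase, $z_v^{a+L+1}=z_v^{a+L}$ for every $v$ on the cycle. These offers are thus constant from time $a+L\leq N$ on, which proves the claim.

We have $0\leq z_v^N\leq d_v$, and no arc is selected by two nodes. So each flow moves towards its target without passing it. Inactive nodes only receive money. The new surplus of an active node $v$ is
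\[
s_v+\sum_{v'\text{ active}:\ c(v')=v}z_{v'}^N-z_v^N.
\]
By the fixed point equation, this is nonnegative, and it is positive only if $z_v^N=d_v$.
\qed

\subsection{Proof of Lemma~\ref{lem:level}}\label{sec:level}
Suppose that a node $v_0$ has a positive surplus and a level above $7(N-1)$. Some other node then has a negative surplus. Every such node has had a negative surplus ever since the reset. It has therefore never been raised, and its level is at most $0$.

Split $\{1,\dots,7(N-1)\}$ into $N-1$ blocks of seven consecutive integers. At most $N-2$ nodes have levels in this range, so some block $\{h-3,\dots,h+3\}$ contains no level. Put
\[
H=\{v:h_v\geq h+4\},\qquad\lambda=\alpha^h.
\]
All nodes outside $H$ have level at most $h-4$. The set $H$ contains $v_0$ and no node with a negative surplus, so
\begin{equation}\label{eq:positive}
\sum_{v\in H}s_v>0.
\end{equation}
We compare $\mathbf{f}$ with the circulation $\lambda\mathbf{f}^0$ on the boundary of $H$. The current state is $\alpha$-tight by Lemma~\ref{lem:tight}, and $(\mathbf{f}^0,\boldsymbol{\pi}^0)$ is $\alpha^2$-tight by (\ref{eq:hyp}).

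Let $e=(v,v')$ leave $H$, so that $\pi_v\geq\alpha^4\lambda\pi_v^0$ and $\pi_{v'}\leq\lambda\pi_{v'}^0$. If $f_e<\lambda f_e^0$, then $f_e^0>0$, and (R1)--(R3) give
\[
R_e(f_e,\pi_v,\pi_{v'})\geq R_e(\lambda f_e^0,\alpha^4\lambda\pi_v^0,\lambda\pi_{v'}^0)
=\alpha^4R_e(f_e^0,\pi_v^0,\pi_{v'}^0)\geq\alpha^2.
\]
This violates $\alpha$-tightness. Hence $f_e\geq\lambda f_e^0$.

Let $e=(v,v')$ enter $H$, so that $\pi_v\leq\alpha^{-4}\lambda\pi_v^0$ and $\pi_{v'}\geq\lambda\pi_{v'}^0$. If $f_e>\lambda f_e^0$, then $f_e>0$, and
\[
R_e(f_e,\pi_v,\pi_{v'})\leq R_e(\lambda f_e^0,\alpha^{-4}\lambda\pi_v^0,\lambda\pi_{v'}^0)
=\alpha^{-4}R_e(f_e^0,\pi_v^0,\pi_{v'}^0)\leq\alpha^{-2}.
\]
This again violates $\alpha$-tightness. Hence $f_e\leq\lambda f_e^0$.

Since $\mathbf{f}^0$ is a circulation, we conclude that
\[
\sum_{v\in H}s_v=\sum_{e\text{ enters }H}f_e-\sum_{e\text{ leaves }H}f_e
\leq\lambda\Big(\sum_{e\text{ enters }H}f_e^0-\sum_{e\text{ leaves }H}f_e^0\Big)=0,
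\]
which contradicts (\ref{eq:positive}).
\qed

\subsection{Sequential Implementation}
Lemmas~\ref{lem:tight} and~\ref{lem:level} hold for any order of moves, so a single processor may choose a convenient one. We use the dynamic trees of Sleator and Tarjan \cite{st}, which maintain a rooted forest on $N$ nodes with values on its edges. Each of the following operations takes $O(\log N)$ amortized time: finding the root of a node, linking a root to a node of another tree, cutting an edge, finding a smallest value on the path from a node to its root, and adding a constant to all values on that path.

\begin{theorem}\label{thm:seq}
Under the assumptions of Theorem~\ref{thm:rate}, and for $0<\delta<1$, prices within a factor $e^\delta$ of an equilibrium price vector can be computed deterministically in $O(\log(N\log(MW)/\delta))$ phases. Each phase uses $O(NM\log N)$ arithmetic operations and comparisons, $O(NM)$ evaluations of targets, and one square root.
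\end{theorem}
\begin{proof}
Keep the resets of Algorithm~\ref{alg:main}, and replace the iterations of a phase by the following procedure. Maintain a forest, initially without edges, in which each edge is an arc on which the child has a debt to the parent. An edge carries the outstanding debt and the amount paid since it was linked. The second value recovers the flow when the edge is cut, even if the debt is infinite. Maintain also the list of nodes with a positive surplus, and for each node the lists of its debts and its children.

While some node $v$ has $s_v>0$, find its root $r$ and take the applicable action below. Forest edges are cut as soon as they are settled.
\begin{enumerate}
\item \emph{Node $r$ has a debt, say to $v'$.} If $v'$ lies in another tree, link $r$ to $v'$. Otherwise, the debt and the tree path from $v'$ to $r$ form a cycle, and we pay the smallest debt on this cycle all the way around it. That amount is finite because the cycle contains a good.
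\item \emph{Node $r$ has no debt.} If $r\neq v$, pay along the path from $v$ to $r$ the minimum of $s_v$ and the debts on the path. Then, if $s_r>0$, cut $r$ from its children, raise it, and recompute the targets and debts on its arcs.
\end{enumerate}
Every change of state is a payment or a raise, so (\ref{eq:counts}) applies.

Each action makes a link, settles an arc, raises a node, or brings $s_v$ to zero. There are $O(NM)$ settlements and $O(N^2)$ raises. A surplus becomes positive only just before its node is raised, so positive surpluses are brought to zero $O(N^2)$ times. Raising a node causes at most one cut and one target evaluation per incident arc, for $O(NM)$ in total. There are thus $O(NM)$ cuts, and the number of links exceeds this by at most $N$.

The procedure therefore stops after $O(NM)$ forest operations, and we cut the remaining edges to recover their flows. No surplus is then positive, so the flow is a circulation. With Lemmas~\ref{lem:tight} and~\ref{lem:level}, this gives the conclusion of Lemma~\ref{lem:phase}, and the proof of Theorem~\ref{thm:rate} applies unchanged.
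\qed
\end{proof}

\section{Future Work}
There is a large gap between our $O(N^2M)$ rounds per phase and the $\Omega(N)$ lower bound. The analysis counts only one event per iteration, although many debts may be settled at once. A better bound may require a clearing step in which a node serves several debts together.

The algorithm relies on a common schedule, and we do not know whether a dynamics with no schedule can have a comparable rate. It is also open whether the result extends to gross-substitutes utilities that are not separable, since the target of a bid arc would then depend on more than two labels. Finally, we have assumed that agents follow the protocol, and their incentives to do so remain to be studied.

\begin{thebibliography}{99}
\bibitem{arrow} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22(3):265--290, 1954.
\bibitem{bgh} X.~Bei, J.~Garg, and M.~Hoefer. Ascending-price algorithms for unknown markets. arXiv:1507.04925.
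\bibitem{bhs} N.~Bertschinger, M.~Hoefer, and D.~Schmand. Flow allocation games. arXiv:1908.01714.
\bibitem{bpt} D.~P. Bertsekas, L.~C. Polymenakos, and P.~Tseng. An $\epsilon$-relaxation method for separable convex cost network flow problems. \emph{SIAM Journal on Optimization}, 7(3), 1997.
\bibitem{birnbaum} B.~Birnbaum, N.~R. Devanur, and L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. In \emph{Proc.\ ACM EC}, 2011.
\bibitem{branzei} S.~Br\^anzei, N.~R. Devanur, and Y.~Rabani. Proportional dynamics in exchange economies. arXiv:1907.05037.
\bibitem{cll} P.-A. Chen, C.-J. Lu, and Y.-S. Lu. An alternating algorithm for finding linear Arrow-Debreu market equilibria. arXiv preprint, 2019.
\bibitem{cct} Y.~K. Cheung, R.~Cole, and Y.~Tao. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852.
\bibitem{cmv} B.~Codenotti, B.~McCune, and K.~Varadarajan. Market equilibrium via the excess demand function. In \emph{Proc.\ STOC}, 2005.
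\bibitem{dgv} N.~R. Devanur, J.~Garg, and L.~A. V\'egh. A rational convex program for linear Arrow-Debreu markets. arXiv:1307.8037.
\bibitem{dm} R.~Duan and K.~Mehlhorn. A combinatorial polynomial algorithm for the linear Arrow-Debreu market. arXiv:1212.0979.
\bibitem{en} L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems. \emph{Management Science}, 47(2):236--249, 2001.
\bibitem{gao} Y.~Gao and C.~Kroer. First-order methods for large-scale market equilibrium computation. arXiv:2006.06747.
\bibitem{ghv} J.~Garg, E.~Husi\'c, and L.~A. V\'egh. Auction algorithms for market equilibrium with weak gross substitute demands and their applications. arXiv:1908.07948.
\bibitem{gv} J.~Garg and L.~A. V\'egh. A strongly polynomial algorithm for linear exchange markets. arXiv:1809.06266.
\bibitem{gk} R.~Garg and S.~Kapoor. Auction algorithms for market equilibrium. \emph{Mathematics of Operations Research}, 31(4):714--729, 2006.
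\bibitem{rollback} R.~Garg and S.~Kapoor. Price roll-backs and path auctions: An approximation scheme for computing the market equilibrium. In \emph{Proc.\ WINE}, 2006.
\bibitem{gkv} R.~Garg, S.~Kapoor, and V.~V. Vazirani. An auction-based market equilibrium algorithm for the separable gross substitutability case. In \emph{Proc.\ APPROX}, 2004.
\bibitem{gt} A.~V. Goldberg and R.~E. Tarjan. Finding minimum-cost circulations by successive approximation. \emph{Mathematics of Operations Research}, 15(3):430--466, 1990.
\bibitem{hilbert} \emph{Hilbert elasticity}. Preprint, arXiv:2612.40982.
\bibitem{jain} K.~Jain. A polynomial time algorithm for computing an Arrow-Debreu market equilibrium for linear utilities. \emph{SIAM Journal on Computing}, 37(1):303--318, 2007.
\bibitem{nan} T.~Nan, Y.~Gao, and C.~Kroer. On the convergence of t\^atonnement for linear Fisher markets. arXiv:2406.12526.
\bibitem{st} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees. \emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.
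\bibitem{ye} Y.~Ye. A path to the Arrow-Debreu competitive market equilibrium. \emph{Mathematical Programming}, 111:315--348, 2008.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{pro:start}}\label{app:start}
Let $(\mathbf{p},\mathbf{x})$ be an equilibrium. Every agent has a positive income and spends all of it on goods she desires. Placing $p_jx_{ij}$ on the bid arcs and $w_{ij}p_j$ on the income arcs therefore gives a circulation.

This circulation is positive on every income arc. It is also positive on every bid arc $(i,j)$ with $F'_{ij}(0)=\infty$, since otherwise agent $i$ would gain by moving a little money to good $j$. Hence every arc with $g_e(0)=\infty$ lies on a directed cycle.

For each such arc, choose a simple directed cycle through it and send one unit of flow around that cycle. The sum $\mathbf{f}$ is a circulation with values in $\{0,1,\dots,M\}$. When all labels equal $1$, the ratio of $e$ is $g_e(f_e)$. If $f_e\geq1$, then (\ref{eq:lip}) gives
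\[
\frac{1}{MW}\leq\frac{g_e(1)}{M}\leq g_e(f_e)\leq g_e(1)\leq W.
\]
If $f_e=0$, then $g_e(0)$ is finite and hence at most $W$.
\qed

\section{A Nonoptimal Fixed Point of the Projected Gradient Iteration}\label{app:stall}
Take a linear bijective market with three agents. Agents $1$ and $2$ have the utility vector $(2,1,1)$, and agent $3$ has $(2,2,2)$. The prices $(2,1,1)$, with each agent keeping her own good, form an equilibrium, so (\ref{eq:cp}) has optimal value $0$.

Let $\mathbf{b}$ be the identity matrix and let $\beta_i=1/2$ for all $i$. This point is feasible, with $\mathbf{p}=(1,1,1)$ and $\Phi=\log2$. It also satisfies $\beta_i=\min_jp_j/u_{ij}$. With $p_j=\sum_ib_{ij}$, the gradient $\nabla$ of $\Phi$ in $\mathbf{b}$ has entries $1+\log(p_j/(\beta_ju_{ij}))$. These equal $1+\log2$ when $i\in\{1,2\}$ and $j\in\{2,3\}$, and they equal $1$ otherwise.

Let $\mathbf{b}'$ be feasible for the same $\boldsymbol{\beta}$, and put $\sigma=\sum_{i\leq2,\,j\geq2}b'_{ij}$. All row sums and column sums of $\mathbf{b}'$ are at least $1$, so its total is at least $3$. Adding the first two rows and the last two columns shows that the total is also at least $4-\sigma$. Since $0<\log2<1$,
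\[
\langle\nabla,\mathbf{b}'\rangle\geq\max\{3,4-\sigma\}+\sigma\log2\geq3+\log2=\langle\nabla,\mathbf{b}\rangle.
\]
The Euclidean projection of $\mathbf{b}-\eta\nabla$ onto the feasible set is therefore $\mathbf{b}$, for every $\eta>0$. Neither update of \cite{cll} moves this point.

\section{A Lower Bound on the Number of Rounds}\label{app:lower}
\begin{proposition}
Let $n\geq4$ be even. Consider a deterministic algorithm in which each node initially knows only its local data and $N,M,W$, and communicates only along the money network. Suppose that on every linear bijective market with $n$ agents, $W=8$ and an equilibrium, the goods output prices with $\mathbf{p}\leq\mathbf{p}^*\leq2\mathbf{p}$ for some equilibrium price vector $\mathbf{p}^*$. Then the algorithm uses at least $n/2-1$ rounds in the worst case.
\end{proposition}
\begin{proof}
For a positive vector $\mathbf{q}$, let $u_{ij}=q_j/q_i$ if $|i-j|\leq1$, and $u_{ij}=0$ otherwise. The prices $\mathbf{q}$, with no trade, form an equilibrium.

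Every equilibrium price vector $\mathbf{p}^*$ is proportional to $\mathbf{q}$. Indeed, let $S$ be the set of indices that minimize $p_j^*/q_j$. Each agent whose index is within distance $1$ of $S$ spends her whole income on goods in $S$. The incomes of the agents in $S$ already equal the total price of those goods, so no other agent is within distance $1$ of $S$. Hence $S$ contains all indices.

Now compare $\mathbf{q}\equiv1$ with the vector that equals $1$ on the first half of the indices and $8$ on the second half. The output ratio $p_n/p_1$ must lie in $[1/2,2]$ in the first market and in $[4,16]$ in the second. The two markets differ only in $u_{n/2,\,n/2+1}$ and $u_{n/2+1,\,n/2}$. Each arc joins nodes whose indices differ by at most one. With fewer than $n/2-1$ rounds, goods $1$ and $n$ therefore output the same prices in both markets, a contradiction.
\qed
\end{proof}

\end{document}
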